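# Competing with the Best Learner in Budgeted Search Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine must place advertisements under budget constraints while knowing neither their click-through rates nor the queries to come. Existing guarantees for this problem subtract a learning cost that grows with the number of advertisements, so they are vacuous when most query phrases are rare. We ask what fraction of the revenue of the *best learner* can be guaranteed with nothing subtracted. The best learner knows the entire query sequence and a prior on the click-through rates, and it explores optimally.

For independent priors we give a polynomial-time policy that earns at least 1/28 of this revenue, for all bids, budgets, numbers of slots and query sequences. No policy can guarantee 0.491, even with small bids, so learning pushes the ratio below the 1/2 that greedy placement attains with known rates. We also determine the effect of correlation when one of $K$ advertisements is shown per query. The optimal ratio is $K^{-1/3}$, up to logarithmic factors, if rates may be correlated within a phrase. It is $\Theta(1/K)$ if they may be correlated arbitrarily.

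## 1 Introduction

A search engine is paid when an advertisement is clicked, and it learns which advertisements attract clicks by showing them. Whether a test pays off depends on the future. The query phrase must return, and the advertiser must still have money when it does.

Pandey and Olston [18] modeled this problem as a collection of bandits, one per phrase, coupled by budgets. Their policy BMIX earns half the revenue of a policy that knows everything, less an additive learning cost. That cost grows with the number of advertisements, and their data has only about 24 queries per phrase in a day. At such volumes the cost can exceed the entire revenue. In this paper we give guarantees that hold at every volume.

### 1.1 The Advertisement Problem

Advertiser $i$ has budget $d_i$ and submits at most one ad for each phrase. Ad $a$ has bid $b_a$ and click-through rate (CTR) $c_a$. Each phrase has at most $K$ ads. The CTRs are drawn once from a known prior and stay hidden. When a phrase is queried, the policy displays up to $C$ of its ads and observes the clicks. Given the CTRs, each display of $a$ is clicked independently with probability $c_a$.

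The query sequence is arbitrary, is fixed before the CTRs are drawn, and is revealed one query at a time. The number $T_j$ of queries for phrase $j$ is its *volume*.

If ad $a$ receives $x_a$ clicks, the revenue is
$$f(x)=\sum_i\min\Big\{d_i,\ \sum_{a\text{ of }i}b_ax_a\Big\}.$$
Write $f(x\mid z)=f(x+z)-f(z)$, and let $e_a$ denote one click on $a$. The function $f$ has *diminishing returns*: it is nondecreasing, $f(0)=0$, and $f(e_a\mid z)$ is nonincreasing in $z$. Hence $f(x\mid z)$ is nonincreasing in $z$ and subadditive in $x$. The policies of Sections 3 and 4 work for any $f$ with diminishing returns, such as campaign budgets nested inside account budgets.

Our benchmark OPT is the optimal policy that knows the prior and the query sequence, but learns the CTRs only through clicks. Its expected revenue is $opt$. A policy is *$\alpha$-competitive* if its expected revenue $alg$ satisfies $alg\ge\alpha\cdot opt$ on every instance and every sequence.

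### 1.2 The Cost of Exploring without Knowing the Future

An example explains the choice of benchmark. Take one phrase with $N$ queries, $C=1$, unit bids and no budgets. One ad has known CTR $2p$. Each of $K-1\ge N$ others independently has CTR 1 with probability $p$, and 0 otherwise. Let $p\to0$.

A policy that knows the CTRs earns about $(K+1)Np$, whereas no learner earns more than $(N+2)Np$. No constant fraction of the first quantity is attainable. Learners nevertheless differ greatly. Trying new ads until one is clicked, and then keeping it, earns about $N(N+1)p/2$. BMIX, Thompson sampling and greedy selection by posterior mean each earn $O(Np)$, so none of them is constant-competitive.

Figure 1 shows our results. A volume is *announced* if it is revealed with the first query for its phrase. Phrases are *independent* if the prior is a product over phrases, with arbitrary correlation inside each.

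| Prior | Volumes announced | Volumes unknown |
|---|---|---|
| Independent ads | I: at least $1/2$ | II: **between $1/28$ and $0.491$** |
| Independent phrases | III: at least $1/2$ | IV: **$K^{-1/3}$, up to logarithms** |
| Arbitrary | V: $\Theta(1/K)$ | VI: $\Theta(1/K)$ |

*Figure 1: The optimal competitive ratio in each variant. The impossibility results and Cells IV–VI are for $C=1$.*

The main results are Cells II and IV. Section 3 treats the easy Cells I and III, Section 4 treats Cell II, and Section 5 treats the rest. Longer proofs are in the appendices.

## 2 Related Work

With known CTRs, greedy placement is $1/2$-competitive, and the optimal ratio for small bids is $1-1/e$ [14, 16]. Recent work exceeds $1/2$ without small bids, for deterministic clicks [13] and for matching with known success probabilities [20].

With unknown CTRs and adversarial queries, Cheung, Ma, Simchi-Levi and Wang [4] obtain a $1-1/e$ fraction of the known-CTR optimum for large inventories, less a square-root regret term. They show that both losses are necessary against that benchmark. Bandits with budgets or knapsacks [1, 19] have additive guarantees under stationary arrivals. These results need no prior, but they require enough traffic to pay for learning. Ours need a prior and make no assumption on traffic.

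The closest multiplicative guarantees concern a single Bayesian bandit. Farias and Madan [5] and Guha and Munagala [10] give constant approximations with a known horizon and a separate budget for each arm. Goel, Khanna and Null [9] give a constant approximation without knowledge of the horizon, which essentially settles Cell II for $C=1$ when there are no budgets. Shared budgets add a difficulty absent from these works: traffic on one phrase can destroy the value of what was learned on another. To our knowledge, no purely multiplicative guarantee was known in that case.

We borrow several tools:

- Our priority is a finite-horizon Gittins index [8, 17]. Lemma 4(a) is the truncation property used in [10], and a growing lookahead is in the spirit of [9].
- The comparison with an independent copy in Lemma 1 follows work on adaptivity gaps [2, 11].
- Proposition 1 and Lemma 5 adapt the standard analysis of greedy allocation [6, 15]. Chan and Farias [3] use a benchmark that, like ours, sees arrivals but not outcomes.
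- Theorem 2 uses the triangular instance of [12] as its outer layer.

## 3 Advertisement Problem with Announced Volumes

Suppose that phrases are independent and volumes are announced. Number the phrases in order of first appearance. A *plan* for a phrase is a possibly randomized display rule that looks only at its own clicks.

When phrase $j$ first appears, choose the plan of length $T_j$ whose click vector $X_j$ maximizes $\mathbb E f(X_j\mid X_{<j})$. Here $X_{<j}$ is the random total that the earlier plans produce by the end of the day, and the expectation is under the prior. We ignore the cost of computing this plan.

**Proposition 1.** *This policy is $1/2$-competitive.*

**Proof.** Run OPT on an independent copy of the CTRs and clicks, and let $X_j^*$ be its click vector on phrase $j$. A plan can reproduce the law of $X_j^*$ by simulating the other phrases. With $X=\sum_jX_j$,
$$opt\le \mathbb Ef(X)+\sum_j\mathbb Ef(X_j^*\mid X_{<j})\le \mathbb Ef(X)+\sum_j\mathbb Ef(X_j\mid X_{<j})=2\,\mathbb Ef(X).\qquad\blacksquare$$

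## 4 Advertisement Problem with Unknown Volumes

We now assume independent ads and withhold the volumes. Money already spent is then a poor guide, because many phrases may be testing the same advertiser, each counting on the same remaining budget. We therefore reserve budget for a test when it starts. The risk is that the phrase never returns, and its reservation turns away real revenue. We show that a suitable lookahead keeps this waste within a constant factor of the revenue.

### 4.1 The Policy

A *stopping rule* $\tau$ displays one ad repeatedly and decides from the outcomes so far when to stop. Let $s(\tau)$ be the number of clicks it receives. For a click vector $z$ and a lookahead $h$, the *priority* of ad $a$ is
$$P_a(h,z)=\max_{1\le\tau\le h}\frac{\mathbb E f\big(s(\tau)e_a\mid z\big)}{\mathbb E\tau},$$
where expectations use the current posterior of $c_a$. The maximum is attained by a deterministic rule. A *trial* is one execution of that rule on consecutive queries for the phrase. An ad is *active* during a trial and *idle* otherwise. By adding worthless ads, we assume that every phrase has more than $C$ ads.

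**Policy RESERVE:**

*Keep one click vector $z$, the* ledger*, shared by all phrases and initially zero. On the $n$-th query for a phrase, put $h_n=\lceil n/2\rceil$ and do the following.*

1. *While fewer than $C$ ads of the phrase are active:*
   - *Start a trial of its idle ad with the largest $P_a(h_n,z)$.*
   - *Simulate that entire trial once, using an independent CTR drawn from the posterior, and add the simulated clicks to $z$.*
2. *Display the active ads and add their real clicks to $z$, one ad at a time. Update the posteriors, and end each trial whose rule says to stop.*

Nothing is ever removed from the ledger. A priority is the value of a linear-fractional program with $O(h^2)$ variables, namely the probabilities of reaching and continuing from each pair (displays, clicks). RESERVE therefore runs in polynomial time, given $f$ and the moments of the priors. It needs no information about a phrase before that phrase first appears.

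### 4.2 Performance Bound for RESERVE

Number the trials in the order in which they start. Let $z_k$ be the ledger against which trial $k$ is chosen. Let $X_k$ be the clicks the trial would receive if run to completion, and let $X'_k\le X_k$ be those it receives before the queries for its phrase run out. Run OPT with the same CTRs but fresh clicks, and let $X^*$ be its click vector. With $z_\infty$ the final ledger, define:

- the *fulfilled* value of the trials, $F=\mathbb E\sum_kf(X'_k\mid z_k)$;
- their *unfulfilled* value, $U=\mathbb E\sum_kf(X_k-X'_k\mid z_k+X'_k)$;
- the expected total increase $R$ in $f(z)$ caused by recording real clicks;
- the value *overlooked* by the ledger, $O=\mathbb E\sum_af(X_a^*e_a\mid z_\infty)$.

Each simulation has the same conditional law as its trial, so $\mathbb Ef(z_\infty)=F+U+R$. Diminishing returns then give
$$opt\le F+U+R+O.\tag{1}$$
Three lemmas, proved in Appendix A, bound the right side. The first relates the ledger to real revenue.

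**Lemma 1.** $F+R\le2\,alg$.

For the other two, fix a phrase $j$ of volume $T\ge1$, and let $F_j,U_j,R_j,O_j$ be its shares of the four quantities. Let $\rho_n$ and $r_n$ be the expected contributions of its $n$-th query to $F_j$ and $R_j$. Thus $\sum_n\rho_n=F_j$ and $\sum_nr_n=R_j$. Just after Step 1 of that query, set
$$\lambda_n=\max_{a\text{ idle}}\frac{P_a(h_n,z)}{h_n},\qquad w_n=\min\Big\{\frac{n+1}3,\ T+1-n\Big\},$$
where the maximum is over the ads of phrase $j$.

**Lemma 2.** $F_j\ge C\sum_{n=1}^Tw_n\,\mathbb E\lambda_n$.

**Lemma 3.** *For every $n\le T$,*
$$O_j+U_j\le\tfrac32\,CT(T+1)\,\mathbb E\lambda_n+Tr_n+\tfrac T2\rho_n.$$

Lemma 3 is the central step. It says that the state at any one query bounds both what OPT can gain on the phrase and what RESERVE will waste on it.

**Theorem 1.** *For independent ads, any $C\ge1$ and any revenue function with diminishing returns, RESERVE satisfies $alg\ge opt/28$.*

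**Proof.** Let $W=\sum_{n=1}^Tw_n$. As a function of real $n\in[-1,T+1]$, $w_n$ is a triangle of height $(T+2)/4$ and area $(T+2)^2/8$. The trapezoid rule on the integers errs only in the unit interval containing the peak. The slope changes by $4/3$ there, so the error is at most $1/6$. Since $w_0=1/3$,
$$W\ge\frac{(T+2)^2}8-\frac16-\frac13=\frac{T(T+4)}8,\qquad \frac{w_n}W\le\frac2T.$$
Average Lemma 3 with weights $w_n/W$ and apply Lemma 2. This gives
$$O_j+U_j\le12F_j+2R_j+F_j.$$
Summing over phrases and using (1) and Lemma 1,
$$opt\le14F+3R\le14(F+R)\le28\,alg.\qquad\blacksquare$$

### 4.3 A Limit on All Policies

The constant in Theorem 1 cannot be raised to the $1/2$ of [18] or of Proposition 1.

**Theorem 2.** *For independent ads and $C=1$, no policy has competitive ratio greater than*
$$\frac6{\pi^2}\Big(1-e^{-\pi^2/6}\Big)<0.491.$$
*This holds even if every bid is an arbitrarily small fraction of its advertiser's budget.*

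In the hard instance, the best ad to test depends on how many queries remain. That costs a factor $\pi^2/6$, which we combine with the usual uncertainty about which budgets to preserve. The proof is in Appendix B.

## 5 Correlated Click-Through Rates

Pandey and Olston close by suggesting that similar ads be used to infer one another's CTRs. In our model this means a correlated prior. Throughout this section $C=1$ and $f$ is the budget function of Section 1.1.

Let GREEDY display the ad that maximizes $\mathbb E[c_a\mid\text{history}]\cdot f(e_a\mid x)$, where $x$ is its current click vector. With unrestricted correlation, nothing is substantially better.

**Proposition 2.** *GREEDY is $1/(K+1)$-competitive for every prior. If $K$ is a power of two, no policy is better than $2/K$-competitive for all priors, even with announced volumes.*

When correlation stays within phrases, the answer is a cube root.

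**Theorem 3.** *Suppose that phrases are independent and volumes are unknown.*

*(a) Given an upper bound $\bar T$ on the volumes, some policy has competitive ratio at least*
$$\frac1{64\,\lceil K^{1/3}\rceil\,(1+\log_2\bar T)}.$$

*(b) Every policy has competitive ratio $O(K^{-1/3}\log K)$, even when all volumes are $O(\log K)$.*

Thus not knowing the volumes costs a constant factor with independent ads, but a polynomial factor once ads carry information about each other.

The exponent comes from a balance. Suppose that learning lets OPT collect the value of $B$ ads of a phrase in the time needed to show one. If $B$ is large, about $K/B$ plans cover all the ads, and we can choose one at random. If $B$ is small, unfulfilled reservations are at most about $B$ times the revenue available without learning. Overbooking every budget by a factor $\sqrt B$ then loses only $\sqrt B$. The two losses meet at $B=K^{2/3}$. The proofs are in Appendix C. We do not claim that the policy in (a) is efficient.

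## 6 Summary and Future Work

With independent priors, a search engine that knows nothing about future traffic can earn a constant fraction of the revenue of the best learner that knows all of it. The best such constant is below $1/2$. Correlation within phrases lowers the ratio to about $K^{-1/3}$, and correlation across phrases lowers it to $\Theta(1/K)$.

The exact constant in Cell II remains open. Our analysis also assumes one budget period and a fixed set of ads for each phrase. Renewed budgets and newly submitted ads break the monotonicity of $\lambda_n$ used in Lemma 2. Extending Theorem 1 to them, or to ads that expire [7], needs a further idea.

## References

[1] A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with Knapsacks. In *FOCS*, 2013.

[2] D. Bradac, S. Singla, and G. Zuzic. (Near) Optimal Adaptivity Gaps for Stochastic Multi-Value Probing. In *APPROX/RANDOM*, 2019.

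[3] C. Chan and V. Farias. Stochastic Depletion Problems: Effective Myopic Policies for a Class of Dynamic Optimization Problems. *Mathematics of Operations Research*, 34, 2009.

[4] W. C. Cheung, W. Ma, D. Simchi-Levi, and X. Wang. Inventory Balancing with Online Learning. *Management Science*, 68, 2022. arXiv:1810.05640.

[5] V. Farias and R. Madan. The Irrevocable Multiarmed Bandit Problem. *Operations Research*, 59, 2011.

[6] M. Fisher, G. Nemhauser, and L. Wolsey. An Analysis of Approximations for Maximizing Submodular Set Functions II. *Mathematical Programming Study*, 8, 1978.

[7] D. Chakrabarti, R. Kumar, F. Radlinski, and E. Upfal. Mortal Multi-Armed Bandits. In *NIPS*, 2008.

[8] J. Gittins. Bandit Processes and Dynamic Allocation Indices. *Journal of the Royal Statistical Society B*, 41, 1979.

[9] A. Goel, S. Khanna, and B. Null. The Ratio Index for Budgeted Learning, with Applications. In *SODA*, 2009.

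[10] S. Guha and K. Munagala. Approximation Algorithms for Bayesian Multi-Armed Bandit Problems. arXiv:1306.3525, 2013.

[11] A. Gupta, V. Nagarajan, and S. Singla. Adaptivity Gaps for Stochastic Probing: Submodular and XOS Functions. In *SODA*, 2017.

[12] R. Karp, U. Vazirani, and V. Vazirani. An Optimal Algorithm for On-line Bipartite Matching. In *STOC*, 1990.

[13] Z. Huang, K. Patton, P. Yang, and J. Zhao. Online Correlated Exponential Clocks. arXiv:2611.11133, 2026.

[14] B. Kalyanasundaram and K. Pruhs. An Optimal Deterministic Algorithm for Online b-Matching. *Theoretical Computer Science*, 233, 2000.

[15] B. Lehmann, D. Lehmann, and N. Nisan. Combinatorial Auctions with Decreasing Marginal Utilities. *Games and Economic Behavior*, 55, 2006.

[16] A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani. AdWords and Generalized Online Matching. *Journal of the ACM*, 54, 2007.

[17] J. Niño-Mora. Computing a Classic Index for Finite-Horizon Bandits. *INFORMS Journal on Computing*, 23, 2011.

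[18] S. Pandey and C. Olston. Handling Advertisements of Unknown Quality in Search Advertising. In *NIPS*, 2006.

[19] A. Slivkins. Dynamic Ad Allocation: Bandits with Budgets. arXiv:1306.0155, 2013.

[20] R. Udwani. Online Matching with Arbitrary Stochastic Rewards. arXiv:2611.03598, 2026.

## A Performance Bound for RESERVE

Give each ad two infinite *tapes* of independent Bernoulli($c_a$) outcomes, one for RESERVE and one for OPT. A display reads the next entry. A trial cut off by the end of the queries is completed, for the analysis only, by reading further entries.

Once the coins used so far are fixed, a history of RESERVE is the event that each of its tapes begins with a given string. Conditioned on a history, the ads therefore remain independent, and each posterior depends only on that ad's string. The same holds if we also reveal the complete outcomes of all trials already started.

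We allow bounded stopping rules $\tau\ge0$ with private coins. This means that the event $\{\tau\ge t\}$ is determined by the coins and the first $t-1$ outcomes. By independence, the other ads' tapes and a policy's own coins may serve as the private coins for ad $a$. In particular, the number of times a policy displays $a$ up to a given query is a stopping rule for $a$.

**Lemma 4.** *Fix an ad $a$, its posterior and a vector $z$. Let $g(\tau)=\mathbb Ef(s(\tau)e_a\mid z)$.*

*(a) If $\tau\le h$ and $u\ge1$, then $g(\min\{\tau,u\})\ge\min\{1,u/h\}\,g(\tau)$. Moreover, $P_a(h,z)/h$ is nonincreasing in both $h$ and $z$.*

*(b) If $\tau\le\tau'\le\tau+h$ are stopping rules, then*
$$\mathbb Ef\big((s(\tau')-s(\tau))e_a\mid z+s(\tau)e_a\big)\le P_a(h,z)\,\mathbb E\tau'.$$

**Proof.** Let $D_t=c_af(e_a\mid z+s(t-1)e_a)$. This sequence is nonnegative and nonincreasing on every sample path. Whether display $t$ takes place is decided before its outcome, so
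$$g(\tau)=\sum_t\mathbb E\big[\mathbf 1\{\tau\ge t\}D_t\big].$$
The terms of this sum are nonincreasing, which proves the inequality in (a). Truncation does not increase $\mathbb E\tau$, so $P_a(u,z)\ge(u/h)P_a(h,z)$ for $u\le h$. Monotonicity in $z$ follows from diminishing returns.

The left side of (b) equals $\mathbb E\sum_{\tau<t\le\tau'}D_t$. This sum has at most $\min\{\tau',h\}$ terms, so it is at most the sum of the first $\min\{\tau',h\}$ values of $D_t$. Its expectation is therefore at most $g(\min\{\tau',h\})\le P_a(h,z)\,\mathbb E\tau'$. $\blacksquare$

**Proof of Lemma 1.** Suppose that $u$ queries for its phrase remain, including the current one, when trial $k$ starts. Let $Z'_k$ be the clicks in the first $u$ displays of its simulation. Condition on the complete outcomes and simulations of all earlier trials. These determine the ad, the rule, $u$ and $z_k$. The ad is idle, so all its earlier trials have already been observed, and the conditioning leaves its posterior unchanged. Hence $X'_k$ and $Z'_k$ have the same conditional law.

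Put $X'=\sum_kX'_k$ and $Z'=\sum_kZ'_k$, so that $alg=\mathbb Ef(X')$. Build $X'+Z'$ in time order, adding $Z'_k$ when trial $k$ starts and each real click when it is recorded. Every partial sum is at most the ledger at that moment. Thus
$$\mathbb Ef(X'+Z')\ge\mathbb E\sum_kf(Z'_k\mid z_k)+R=F+R.$$
In the other direction, with $X'_{<k}=\sum_{l<k}X'_l$,
$$\mathbb Ef(Z'\mid X')\le\mathbb E\sum_kf(Z'_k\mid X'_{<k})=\mathbb E\sum_kf(X'_k\mid X'_{<k})=alg.$$
So $\mathbb Ef(X'+Z')\le2\,alg$. $\blacksquare$

**Proof of Lemma 2.** Call $P_a(h,z)/h$, at the current lookahead and ledger, the *normalized priority* of $a$. By Lemma 4(a) it cannot increase while $a$ stays idle. Hence every ad chosen at query $n$ has normalized priority at least $\lambda_n$ when chosen.

We claim that $\lambda_{n+1}\le\lambda_n$. Suppose that $q$ trials end at query $n$, so that $q$ start at query $n+1$. If $\lambda_{n+1}>\lambda_n$, then the $q$ chosen ads and one remaining idle ad all have normalized priority above $\lambda_n$ at some point of Step 1. Only the $q$ ads just released can do so, which is a contradiction.

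Now consider a trial that starts at query $m$, with lookahead $h=h_m$, priority $\gamma$ and complete length $\tau$. Put $u=T+1-m$. By Lemma 4(a), given the history at its start, its expected fulfilled value is at least
$$\min\{1,u/h\}\,\gamma\,\mathbb E\tau=\mathbb E\big[\tau\cdot(\gamma/h)\cdot\min\{h,u\}\big].$$
Let $n\le T$ be any of the at most $\tau$ queries at which the trial is displayed. Then $\gamma/h\ge\lambda_m\ge\lambda_n$ and $u\ge T+1-n$. Also $n\le m+h-1\le3h-1$, so $h\ge(n+1)/3$. The quantity in brackets is therefore at least the sum of $w_n\lambda_n$ over these queries. Exactly $C$ trials are displayed at each query, so summing over trials proves the lemma. $\blacksquare$

**Proof of Lemma 3.** Let $H=\lceil T/2\rceil$, the largest lookahead used on the phrase. Let $\mathcal H$ be the history just after Step 1 of query $n$, and let $z$ be the ledger then. "Idle" and "active" refer to this moment. By Lemma 4(a), every idle ad has $P_a(H,z)\le H\lambda_n$. We bound four contributions.

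*Idle ads in $O_j$.* Condition on $\mathcal H$. Let $\tau_a$ count OPT's displays of $a$ in the first $T-H$ queries for the phrase, and let $\tau'_a$ count those in all $T$. These are stopping rules on OPT's tape. Both $\tau_a$ and $\tau'_a-\tau_a$ are at most $H$. Apply Lemma 4(b) to the pairs $(0,\tau_a)$ and $(\tau_a,\tau'_a)$, and use $z_\infty\ge z$. The idle ads contribute at most
$$H\lambda_n\sum_a\mathbb E[\tau_a+\tau'_a\mid\mathcal H]\le CH\lambda_n(2T-H).\tag{2}$$

*Active ads in $O_j$.* Let $z^a$ be the ledger just before the outcome of $a$ at query $n$ is recorded. Then $f(X^*_ae_a\mid z_\infty)$ is at most $f(e_a\mid z^a)$ times the number of clicks among the first $T$ entries of OPT's tape. Given the CTRs and everything recorded so far, that number has mean $Tc_a$, while the outcome about to be recorded has mean $c_a$. The active ads therefore contribute at most $Tr_n$ in expectation.

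*Idle ads in $U_j$.* Condition on $\mathcal H$ again. Now let $\tau_a$ count RESERVE's displays of $a$ at queries $n,\dots,T$. Let $\tau'_a$ also include the displays cut off from its last trial. These are stopping rules on the unread part of RESERVE's tape, and $\tau'_a-\tau_a\le H-1$.

Suppose that trial $k$ of an idle ad $a$ is cut off. It starts after query $n$, and the ledger records all real clicks, so $z_k+X'_k\ge z+s(\tau_a)e_a$. Lemma 4(b) therefore bounds the contribution of $a$ by $H\lambda_n\mathbb E[\tau'_a\mid\mathcal H]$. Idle ads receive at most $C(T-n)$ further displays, and at most $C$ trials are cut off. Their total contribution is at most
$$CH\lambda_n(T-n+H-1).\tag{3}$$

*Active ads in $U_j$.* Let $a$ be in trial $k$, and let $y$ be $z_k$ plus the real clicks of that trial before query $n$. Any cut-off displays of $a$ belong to trial $k$ or to a later trial. In both cases they are valued against a vector that is at least $y$. With $\tau_a,\tau'_a$ as in the previous case, their conditional expected value is at most
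$$\mathbb E[(\tau'_a-\tau_a)c_a\mid\mathcal H]\,f(e_a\mid y)\le(H-1)\,\mathbb E[c_a\mid\mathcal H]\,f(e_a\mid y).$$
Here $\mathbb E[c_a\mid\mathcal H]f(e_a\mid y)$ is the conditional expected contribution to $F_j$ of displaying $a$ at query $n$. The active ads thus contribute at most $(H-1)\rho_n\le T\rho_n/2$ in expectation.

Finally, (2) and (3) sum to $CH(3T-n-1)\lambda_n\le\frac32CT(T+1)\lambda_n$. $\blacksquare$

## B Limit for Independent Ads

We prove Theorem 2 by giving one instance and a random query sequence, independent of the CTRs. A bound on the ratio of the two expected revenues then bounds the ratio on some fixed sequence.

**The instance.** Let $T$ be geometric, with $\Pr(T\ge u)=q^{u-1}$ for $u\ge1$. Define
$$v(x)=\frac1{\mathbb E\min\{1,T/x\}}=\frac{x(1-q)}{1-q^x}.$$
The *types* are the integers $x$ between $(1-q)^{-1/2}$ and $(1-q)^{-2}$. Summing over types gives a Riemann sum:
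$$\mu=(1-q)\sum_xq^{x-1}v(x)\ \longrightarrow\ \int_0^\infty\frac{t\,dt}{e^t-1}=\frac{\pi^2}6\qquad(q\to1).$$

An advertiser of type $x$ has budget 1 and bids $1/x$. Each of its ads independently has CTR 1 with probability $\delta v(x)$, and 0 otherwise. A *group* contains $M_x=\lceil J\delta q^{x-1}v(x)\rceil$ advertisers of each type $x$, and has total budget $M=\sum_xM_x$. There are $G$ groups. For every nonempty set of groups there are $J$ phrases, targeted by exactly the advertisers in those groups.

Order the groups uniformly at random. In stage $s=1,\dots,G$, take in turn the $J$ phrases belonging to the set of groups in positions $s,\dots,G$. Query each one consecutively, an independent copy of $T$ times. A stage has $Q=J/(1-q)$ queries in expectation, and $M/(\delta Q)\to\mu$ as $J\to\infty$.

We take limits in the order $J\to\infty$, $\delta\to0$, $G\to\infty$, $q\to1$. The bids tend to zero in the last limit.

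**Revenue of a policy.** Charge all revenue from an ad to its first display. If the ad has type $x$ and $u$ queries for its phrase remain, including the current one, the charge is at most $c_a\min\{1,u/x\}$. Given the history and the order of the groups, $u$ has the law of $T$ and is independent of $c_a$. The expected charge is therefore at most $\delta$.

Given everything observed through stage $s$, the order of the last $G-s+1$ groups is uniform. So the group in position $r\ge s$ receives at most $Q/(G-s+1)$ displays of that stage in expectation. Hence
$$\mathbb E\,alg\le\sum_{r=1}^G\min\Big\{M,\ \delta Q\sum_{s\le r}\frac1{G-s+1}\Big\}.$$

**Revenue of OPT.** In stage $s$, use only the group in position $s$. Until a phrase has produced a click, act as follows whenever its number $u$ of remaining queries is a type. Display the ad of a type-$u$ advertiser that has spent nothing. If it is clicked, keep it for the rest of the phrase, which earns exactly 1. If no such advertiser is left, toss a coin with the same success probability, and treat a success as a click that earns nothing.

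The phrases then succeed independently. Each succeeds with type $x$ with probability at least
$$\delta q^{x-1}v(x)\Big(1-\delta\sum_yv(y)\Big).$$
The revenue from type $x$ is the smaller of $M_x$ and the number of such successes. By the law of large numbers, each stage earns $(1-o(1))M$ after the first two limits.

As $G\to\infty$, the resulting bound on the ratio tends to
$$\int_0^1\min\Big\{1,\frac1\mu\ln\frac1{1-y}\Big\}\,dy=\frac{1-e^{-\mu}}\mu.$$
Letting $q\to1$ completes the proof. $\blacksquare$

## C Bounds for Correlated Priors

### C.1 Arbitrary Correlation

**Lemma 5.** *For every prior, the expected revenue $greedy$ of GREEDY is at least $opt/(K+1)$. It is also at least half the expected revenue of any display schedule fixed in advance.*

**Proof.** Run the competitor with the same CTRs and fresh clicks. Let $a_t$ be its ad at the $t$-th query, and let $x_t$ be GREEDY's click vector before that query. By diminishing returns, the competitor's expected revenue is at most
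$$greedy+\sum_t\mathbb E\big[c_{a_t}f(e_{a_t}\mid x_t)\big].$$
If $a_t$ is fixed in advance, term $t$ is at most GREEDY's expected gain at that query. In general, bound the term by the sum over all ads of the phrase, which is at most $K$ times that gain. $\blacksquare$

**Proof of Proposition 2.** Lemma 5 gives the first claim. For the second, let $K=2^m$ and draw $K$ independent uniform secrets from $\{0,1\}^m$. There are no budgets. Create $m$ phrases with $K$ zero-bid ads each, where the CTR of ad $g$ in phrase $l$ is bit $l$ of secret $g$. For each $g$, also create a *target* phrase with $K$ unit-bid ads. The ad named by secret $g$ has CTR 1 and the others have CTR 0.

Query the first $m$ phrases once each, and then query a uniformly random target phrase once. OPT reads the right secret and earns 1. A policy that reads $k_g$ bits of secret $g$, where $\sum_gk_g\le m$, has conditional expected revenue at most
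$$K^{-2}\sum_g2^{k_g}\le K^{-2}(2^m+K-1)<2/K.$$
Every announced volume is 1, so the announcements reveal nothing. $\blacksquare$

### C.2 Policy for Independent Phrases

We prove Theorem 3(a). Since volumes are bounded, we may take all budgets to be finite. Put $\kappa=\lceil K^{1/3}\rceil$, and let $w$ range over the $L\le1+\log_2\bar T$ powers of two up to $\bar T$. We use the following inequality for independent $\xi_j\in[0,d]$:
$$\mathbb E\min\Big\{d,\sum_j\xi_j\Big\}\ge d\Big(1-\prod_j\big(1-\mathbb E\xi_j/d\big)\Big)\ge\frac12\min\Big\{d,\sum_j\mathbb E\xi_j\Big\}.\tag{4}$$

Fix $w$. For a plan of length $t\le\bar T$ on phrase $j$, define its *yield* from advertiser $i$ as
$$y_i=\mathbb E\min\{d_i,\ \text{total bid of the clicks on $i$'s ad in the last $\min\{w,t\}$ steps}\}.$$
Let $m_{ij}$ be the yield of displaying $i$'s ad $w$ times. Every plan has $y_i\le m_{ij}\le d_i$. We disregard ads with $m_{ij}=0$.

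**Policy LIST($w$):**

Each advertiser has two counters $p_i$ and $q_i$, initially zero. It is *open* while $p_i<d_i$ and $q_i<\kappa d_i$. At the $w$-th query for phrase $j$, do the following.

1. *Build the broad list.* Call $i$ *covered* once the plans on this list have total yield at least $m_{ij}$ from it. For $t=1,\dots,\bar T$ in turn, keep adding plans of length $t$ that satisfy $\sum_{i\text{ uncovered}}y_i/m_{ij}>\kappa^2$, until there are none.
2. *Build the narrow list.* Let $\mu_j$ be the largest $m_{ij}$ among the open advertisers of the phrase, attained by $i_j$. If there is none, set $\mu_j=0$ and skip this step. For each integer $\ell\ge0$ with $2^\ell\le\kappa^2$, add a shortest plan whose total yield from open advertisers is at least $2^\ell\mu_j$, if one exists. Its *claim* is its yield vector on the open advertisers, scaled down to total $2^\ell\mu_j$. Afterwards add all claims to $q$, and add $\mu_j$ to $p_{i_j}$.
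3. *Run one plan.* Choose each listed plan with probability $1/(4\kappa)$, and no plan with the remaining probability. Start it at the current query.

Each broad plan adds more than $\kappa^2$ to $\sum_i\min\{2,(\text{total broad yield from }i)/m_{ij}\}$, a quantity bounded by $2K$. So the broad list has at most $2\kappa$ plans. The narrow list has at most $1+2\log_2\kappa$ plans, and the integer part of this number is at most $2\kappa$. Step 3 is therefore well defined. The lists and counters depend on the query sequence but not on clicks or coins.

Our policy runs GREEDY with probability $1/2$. Otherwise it runs LIST($w$) for a uniformly random $w$.

**Splitting OPT.** For a phrase with $T_j\ge w$, put $t_j=T_j-w+1$. A plan started in Step 3 is *completed* exactly when its length is at most $t_j$. As in Proposition 1, OPT's behavior on the first $t_j$ queries for the phrase is a plan. Let $y^*_{ij}$ be its yields, and let
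$$V_w=\sum_i\min\Big\{d_i,\sum_{j:\,T_j\ge w}y^*_{ij}\Big\}.$$
These yields count the queries at which between $w$ and $2w-1$ queries for the phrase remain. Every query is counted for exactly one $w$. Subadditivity and Jensen's inequality give $opt\le\sum_wV_w$.

**Two revenue bounds.** Let $Y_i$ be the total yield from $i$ of all listed plans that would be completed if chosen. Put
$$\Phi=\sum_i\min\{d_i,\ Y_i/(4\kappa)\},\qquad M=\sum_j\mu_j.$$
Phrases are independent, so by (4) the expected revenue $list_w$ of LIST($w$) is at least $\Phi/2$.

Counters grow only when their advertiser is open. At the end, therefore,
$$p_i\le2d_i,\qquad q_i\le3\kappa d_i,\qquad\sum_ip_i=M,\qquad\sum_iq_i\le2\kappa^2M.$$
Consider the fixed schedule that displays the ad of $i_j$ at the first $w$ queries for each phrase with $\mu_j>0$. By (4) it earns at least $\frac12\sum_i\min\{d_i,p_i\}\ge M/4$. Lemma 5 gives $greedy\ge M/8$.

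**Bounding $V_w$.** Divide the terms $y^*_{ij}$ into three categories.

- *Category 1: $i$ is covered for $j$ by the broad plans of length at most $t_j$.* Then $y^*_{ij}\le m_{ij}$ is at most the total yield of those plans. This category contributes at most $\sum_i\min\{d_i,Y_i\}\le4\kappa\Phi$.
- *Category 2: of the remaining terms, those where $i$ is not open when $j$ builds its lists.* Such an advertiser ends with $d_i\le p_i+q_i/\kappa$. This category contributes at most $(1+2\kappa)M$.
- *Category 3: all other terms.* Let $s_j$ be their sum for phrase $j$. OPT's plan has length $t_j$, so the stopping condition of Step 1 gives $s_j\le\kappa^2\mu_j$. If $s_j>\mu_j$, choose $\ell$ with $2^\ell\mu_j\le s_j<2^{\ell+1}\mu_j$. OPT's plan qualifies for level $\ell$. The narrow plan of that level thus has length at most $t_j$ and a claim of total more than $s_j/2$. The claims of such plans on $i$ total at most $\min\{3\kappa d_i,Y_i\}$. Hence $\sum_js_j\le M+8\kappa\Phi$.

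Adding the three bounds,
$$V_w\le12\kappa\Phi+4\kappa M\le24\kappa\cdot list_w+32\kappa\cdot greedy.$$
Since $alg=\frac12greedy+\frac1{2L}\sum_wlist_w$, summing over $w$ gives $opt\le64\kappa L\cdot alg$. $\blacksquare$

### C.3 Limit for Independent Phrases

We prove Theorem 3(b). Let $m$ be large, and put $B=2^m$ and $G=\lfloor\sqrt B/m\rfloor$.

**Puzzles.** A *puzzle* consists of an $m$-bit pointer and a table of $B$ entries of $m$ bits each. All bits are independent and uniform. The *answer* is the entry selected by the pointer. Each bit is the CTR of a *probe* ad, which bids 0 and has its own advertiser. There are also $B$ *target* ads with bid 1. The target named by the answer has CTR 1 and the others have CTR 0.

Suppose that at most $k$ bits of a puzzle have been read and nothing else is known about it. Say $k'$ of them lie in the pointer and $k_p$ lie in entry $p$. Sum over the $2^{m-k'}$ pointer values still possible. Any given target is correct with probability at most
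$$\sum_p2^{k'-m}\,\frac{2^{k_p}}B=\frac1B\Big(1+2^{k'-m}\sum_p(2^{k_p}-1)\Big)\le\frac{1+2^{k-m}}B.\tag{5}$$

**The instance.** For every $x\in(\mathbb Z/G\mathbb Z)^G$ there is a group of $B$ advertisers, each with budget 1. For every $y\in(\mathbb Z/G\mathbb Z)^G$ and every nonzero $s\in\mathbb Z/G\mathbb Z$ there are $B$ phrases labeled $(y,s)$. Each phrase has $G$ puzzles, and all puzzles are independent. The targets of its $r$-th puzzle belong, one each, to the advertisers of the group obtained by adding $s$ to coordinate $r$ of $y$. These $G$ groups are distinct. The number of ads per phrase is
$$K=G\big(B+m(B+1)\big)=\Theta(B^{3/2}).$$

In the first stage, every phrase is queried $m$ times. Then a coordinate $r$ and a value $v$ are chosen uniformly and independently. A phrase *survives* if $y_r=v$. In the second stage, each surviving phrase is queried $m+1$ more times. There are $A=G^{G-1}(G-1)B$ surviving phrases, out of $GA$ in all.

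Call the groups with $x_r=v$ *crowded*. Their total budget is $A/(G-1)$. In a surviving phrase, every puzzle except the $r$-th leads to a crowded group. Each uncrowded group is reached by the $r$-th puzzle of exactly $B$ surviving phrases.

**Revenue of OPT.** In each surviving phrase, OPT solves puzzle $r$ with $2m$ probes and then displays the correct target. Each uncrowded group receives $B$ clicks on independent uniform advertisers. Hence $opt\ge(1-1/e)A$.

**Revenue of a policy.** Fix a phrase. Let $E_1$ be the event that one of its correct targets is displayed in the first stage. Let $E_2$ be the event that $E_1$ fails and the correct target of its $r$-th puzzle is displayed in the second stage. Outside the crowded groups, the phrase earns at most $(2m+1)\mathbf 1_{E_1}+\mathbf 1_{E_2}$.

Consider a *muted* run of the policy. In it, all targets of this phrase return no click in the first stage, and the targets of its $r$-th puzzle return no click in the second. The real and muted runs make the same choices up to and including the first muted display of a correct target. So we may bound both events by the probability of such a display in the muted run. There the puzzle in question has been observed only through probes, and (5) applies.

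Fewer than $m$ bits are known at any first-stage display. Thus $\Pr(E_1)\le2m/B$.

Let $n_l$ be the number of first-stage probes of puzzle $l$ in the muted run. Then $\sum_ln_l\le m$, so $\sum_l2^{n_l}\le B+G$. Given that the phrase survives, $r$ is uniform and independent of the first stage. Summing (5) over the second-stage queries,
$$\Pr(E_2\mid\text{survival})\le\mathbb E\sum_{t=0}^m\frac{1+2^{n_r+t-m}}B\le\frac{m+1+2\,\mathbb E2^{n_r}}B\le\frac{m+3}B+\frac2G.$$
Summing over phrases and adding the crowded budgets,
$$\frac{\mathbb E\,alg}A\le\frac1{G-1}+\frac{2m(2m+1)G}B+\frac{m+3}B+\frac2G=O\Big(\frac1G\Big)=O\big(K^{-1/3}\log K\big).$$
All volumes are at most $2m+1=O(\log K)$. Consecutive values of $m$ change $K$ by a bounded factor, so the bound holds for every large $K$. $\blacksquare$
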